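# Where Wasserstein trees cut: random forests, optimal transportation and irrational proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Felix, La Vecchia, Liu and Ma (2023) compute center-outward regression quantiles from multivariate random forests, and suggest growing the trees with the Wasserstein distance. We ask where such a tree cuts a node that contains no signal. For the distance $W_1$, the answer depends on the dimension $d$ of the response. When $d=2$, the cut converges to the median. When $d\ge3$, it avoids the ends, the median and every other rational proportion: it approaches a compact set of irrational numbers that depends only on $d$. The reason is that the limiting transportation cost between two samples has a corner at every rational ratio of their sizes. We derive this from a locality theorem for Kantorovich potentials.

## 1 Introduction

Felix et al. (2023) estimate conditional center-outward quantiles by inserting random forest weights into the transportation problem of del Barrio et al. (2022). Their trees use the Mahalanobis criterion of Segal and Xiao (2011), and they name the Wasserstein distance as an alternative still to be studied.

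A basic property of a splitting rule is its behaviour once the signal in a node is exhausted. We therefore ask: *in what proportions does a Wasserstein tree divide a node whose responses are independent of the covariates?* The ends and the middle are the obvious candidates. With three or more responses, both are wrong. Section 2 gives the answer and Section 3 the transportation result behind it. All proofs are in the Appendix.

### 1.1 Splitting rules for multivariate responses

On pure noise, least squares trees cut near the ends of a node. This end-cut preference was described by Breiman et al. (1984), and quantified by Cattaneo et al. (2022) and Xu, Cai and Tan (2026). The theory of quantile forests excludes it by imposing balanced splits (Meinshausen, 2006).

Criteria that compare whole distributions were proposed by Du et al. (2021), with Wasserstein distances, and by Ćevid et al. (2022), with kernel discrepancies. Koemen (2026) compares several distributional criteria numerically. We know of no earlier result on the location of a Wasserstein cut for multivariate responses.

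### 1.2 Optimal transportation between samples of unequal size

The distance $W_1$ between two uniform samples of size $n$ has order $(\log n/n)^{1/2}$ in the plane (Ajtai et al., 1984). For $d\ge3$ it is asymptotic to a constant times $n^{-1/d}$; see Boutet de Monvel and Martin (2002), Barthe and Bordenave (2013), and Goldman and Trevisan (2021). Xu (2026) gives an exact semi-discrete representation of the mean cost for equal sizes.

A tree compares all ratios of sample sizes, so we need the constant as a function of that ratio. We show that this function has a corner at every rational number. The closest analogue we know is the minimal action of twist maps (Mather, 1990), but the mechanism here is different.

We use classical facts about the dual solutions of assignment problems (Shapley and Shubik, 1971; Leonard, 1983) and the ultrametric structure of their second differences (Hirai and Murota, 2004). The main argument combines a local modification with a counting bound, in the tradition of Burton and Keane (1989), Newman and Stein (2001), and Benjamini et al. (2001). Krishnan and Ray (2024) apply ideas of this kind to matchings with independent weights.

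## 2 The location of the cut

### 2.1 A motivating example

Order the responses $Y_1,\dots,Y_n\in\mathbb R^d$ of a node by one covariate. Let ${\rm P}_L$ and ${\rm P}_R$ be the empirical laws of the first $k$ and the last $n-k$ of them. The Wasserstein criterion is

$$\Delta_n(k)=\frac{k(n-k)}{n}W_1({\rm P}_L,{\rm P}_R)=\sup_{f\in\mathcal L}\sum_{i=1}^n\Big(I(i\le k)-\frac kn\Big)f(Y_i),\tag{1}$$

where $\mathcal L$ is the set of 1-Lipschitz functions on $\mathbb R^d$ with $f(0)=0$. The order-one criterion of Du et al. (2021), which compares each child with the parent, equals $2\Delta_n(k)/n$.

Let $w(k,l)$ be the mean $W_1$ distance between independent samples of sizes $k\le l$ from one law. Averaging over subsamples of size $k$ and using convexity gives

$$w(k,l)\le w(k,k).\tag{2}$$

For $l=k+1$ this is an equality. Indeed, scale a $k\times(k+1)$ plan so that its rows sum to one, and append a row with entries $1/(k+1)$. The result is doubly stochastic. By Birkhoff's theorem, the plan is a mixture of matchings in which the omitted column is uniform. (These polytopes were studied by Klee and Witzgall, 1968.) It follows that

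$${\rm E}\Delta_{2k+1}(k)=\Big(1+\frac1{2k+1}\Big){\rm E}\Delta_{2k}(k).$$

Thus one extra point raises the criterion as if it grew linearly in $n$, although it grows more slowly. A slight imbalance is rewarded. The question is whether the reward survives an imbalance proportional to $n$. The identity holds in every dimension, so it cannot decide this.

### 2.2 Asymptotics of the cut

*Key notions.* A tree is grown on $(X_i,Y_i)\in\mathbb R^{m+d}$, $i\le n$, with $m$ and $d$ fixed. At each node it maximizes (1) over all cuts along a nonempty set of candidate covariates. The *cut proportion* is the fraction of the node sent to the left child. At the root we denote it by $\hat t_n$.

**Assumption 1.** The observations are i.i.d., $Y$ is independent of $X$, the coordinates of $X$ have continuous laws, and $Y$ has a density $\rho$ with bounded support.

#### 2.2.1 One or two responses

For $d=1$, let $\Phi$ be the distribution function of $Y$. By Bickel and Wichura (1971), $n^{-1/2}\Delta_n(\lfloor nt\rfloor)$ converges weakly to $\int|B(t,\Phi(y))|\,dy$, where $B$ is the Brownian sheet tied down on the boundary of the unit square. The profile of the criterion therefore stays random. In the plane it becomes deterministic.

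**Theorem 1.** *Let $d=2$. Suppose that Assumption 1 holds and that $\rho$ is bounded away from zero on some square. Then $\hat t_n\to1/2$ in probability.*

#### 2.2.2 Three or more responses

**Theorem 2.** *Let $d\ge3$. There is a continuous function $G_d$ on $[0,1]$, positive on $(0,1)$, symmetric about $1/2$ and depending only on $d$, such that the following hold under Assumption 1.*

*(i) Uniformly in $k$,*
$$n^{1/d-1}\,{\rm E}\Delta_n(k)-G_d(k/n)\int\rho^{1-1/d}\longrightarrow0.$$

*(ii) For every rational $t\in(0,1)$,*
$$\liminf_{\varepsilon\downarrow0}\frac{G_d(t+\varepsilon)+G_d(t-\varepsilon)-2G_d(t)}{\varepsilon}>0.$$

*(iii) The median is a strict local minimum, with*
$$G_d(\tfrac12+\varepsilon)=G_d(\tfrac12)\Big(1+\frac{2|\varepsilon|}d+o(\varepsilon)\Big).$$

*(iv) The set $\mathcal T_d$ of maximizers of $G_d$ is a compact set of irrational numbers in $(\frac12-\frac1d,\frac12+\frac1d)$. Let $N_n\le n$ satisfy $N_n/(\log n)^{d/(d-2)}\to\infty$. Then the distance from the cut proportion to $\mathcal T_d$ tends to zero in probability, uniformly over all nodes with at least $N_n$ observations.*

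**Remark.** First, part (iv) concerns the actual recursion, in which every node reuses the data. Down to polylogarithmic node sizes the tree balances itself, in proportions that do not depend on $\rho$.

Second, by (i) and (ii), $\lim_k k^{1/d}w(k,\lfloor\lambda k\rfloor)$ fails to be differentiable at every rational $\lambda>0$. By (iii), its right derivative at $\lambda=1$ is zero: enlarging just one of two equal samples brings no first-order gain.

Third, replacing each $Y_i$ by $Y_i'$ changes (1) by at most $\sum|Y_i-Y_i'|$. So the conclusion at the root persists when the conditional law of $Y$ is within $o(n^{-1/d})$ of $\rho$ in mean $W_1$ distance.

## 3 Optimal transportation with integer charges

### 3.1 Basic notions

A *configuration* $z$ is a finite set of sites carrying real charges, possibly zero, viewed as a signed measure. Put
$$\|z\|=\max_{f\in\mathcal L}\langle z,f\rangle,$$
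and call the maximizers *optimal potentials*. By duality, $\|z\|$ is the least cost of a flow along segments that has net outflow $z(u)$ at each site $u$, with the origin absorbing any surplus. For an optimal flow $\phi$ and any $f\in\mathcal L$,

$$\|z\|-\langle z,f\rangle=\sum_{u,u'}\phi(u\to u')\,\big\{|u-u'|-f(u)+f(u')\big\}.\tag{3}$$

For integer charges, define
$$f_z^-(x)=\|z\|-\|z-\delta_x\|,\qquad f_z^+(x)=\|z+\delta_x\|-\|z\|,$$
$$J_z(x,v)=f_z^-(x)-f^-_{z-\delta_v}(x).$$
The function $J_z$ is symmetric and 2-Lipschitz in each argument. For $s\ge0$, the *cluster* $K_s(v;z)$ is the set of sites $u$ with $J_z(u,v)>s$. These are the sites whose potential falls by more than $s$ when a unit of charge is removed at $v$.

The sites are *generic* if no cycle on the sites and the origin has a vanishing signed sum of edge lengths. For $d\ge2$, independent points with densities are almost surely generic.

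**Lemma 1.** *Let $z,z'$ have integer charges. Put $F=f_z^-$, $h=J_z(\cdot,v)$ and $F_s=F-h\wedge s$.*

*(a) $f_z^-$ and $f_z^+$ are the smallest and largest optimal potentials of $z$. Moreover, $F$ is optimal for every $z-\delta_x$.*

*(b) $|f_z^\pm-f_{z'}^\pm|\le2\|z-z'\|$. If $z\le z'$, then $f_z^-\le f_{z'}^-$; in particular $J_z\ge0$.*

*(c) If $0\le s\le h(u)$, then $F_s$ is optimal for $z-\delta_u$. Moreover,*
$$J_z(x,u)\ge J_z(x,v)\wedge J_z(u,v)\quad\text{for all }x,u,v.\tag{4}$$
*Hence two clusters of the same level are equal or disjoint.*

*(d) For generic sites, the pairs with $|F(u)-F(u')|=|u-u'|$ form a spanning tree $T_z$ on the sites and the origin, which we take as root. The optimal flows of $z$ and of $z-\delta_u$, for any site $u$, are unique, integer and carried by $T_z$. Every cluster is connected in $T_z$.*

### 3.2 Methodology

Let $d\ge3$ and write $t=b/q$, with $q=a+b$ and $a,b$ coprime positive integers. Multiplied by $q$, the coefficients in (1) become $a$ and $-b$. Accordingly, let $z$ be a unit-rate Poisson process in $\Lambda=[-\ell/2,\ell/2]^d$, with independent charges equal to $a$ with probability $t$ and to $-b$ otherwise. Let $v$ be an independent uniform point of $\Lambda$.

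**Theorem 3.** *For every integer $i$ and every $\theta>0$,*
$$\lim_{M\to\infty}\limsup_{\ell\to\infty}{\rm P}\big(|K_\theta(v;z+i\delta_v)|\ge M\big)=0.$$

The theorem produces the corners as follows. Raising $t$ by $\varepsilon$ flips a few charges from $-b$ to $a$ and lowers all charges slightly. Theorem 3 lets us accommodate the flips one at a time, while using the smallest optimal potential everywhere else. Lowering $t$ does the same with the largest potential. In the second difference the flips cancel, and the mean gap $f_z^+-f_z^-$ remains. This gap is positive because the charges are commensurate.

## 4 Conclusion

On noise, the $W_1$ criterion cuts at the median for two responses and at irrational proportions for three or more. Several questions remain open. We expect $\mathcal T_d$ to be a single symmetric pair, but we have neither proved this nor computed it numerically. Our proof uses the Lipschitz dual and does not cover $W_2$. It also leaves aside bootstrap samples, whose repeated points change the law of the charges.

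## 5 Appendix

We use two facts about Poisson processes (Last and Penrose, 2017). By *Mecke's formula*, the mean of a sum over sites equals the integral, against the intensity, of the mean summand when a site is added. The same holds for tuples of distinct sites. By the *Poincaré inequality*, a variance is at most the integrated mean square effect of adding a site.

### 5.1 Proofs of Theorem 1 and Theorem 2(i)

Consider a Poisson configuration $z$ in a cube of side $\ell$ containing $0$, with i.i.d. centered bounded charges and expected total absolute charge $\lambda$. Let $\pi_if$ average $f$ over the dyadic cells of level $i$, with $\pi_{-1}=0$. On each cell $Q$, the function $(\pi_i-\pi_{i-1})f$ is a constant of size $O(\ell2^{-i})$. Bounding $\sum_Q{\rm E}|z(Q)|$ by Cauchy–Schwarz, or by $\lambda$, gives

$${\rm E}\sup_{f\in\mathcal L}\langle z,(\pi_i-\pi_{i-1})f\rangle\le C\ell2^{-i}\min\{(2^{id}\lambda)^{1/2},\lambda\}.\tag{5}$$

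For $d\ge3$, summation over $i$ yields

$${\rm E}\|z\|\le C\ell\lambda^{1-1/d}.\tag{6}$$

Let $z_t$ have intensity $n\rho$ and charges $I(U\le t)-t$, with independent uniform marks $U$. Adding or removing $O(\sqrt n)$ points on average shows that ${\rm E}\Delta_n(k)={\rm E}\|z_{k/n}\|+O(\sqrt n)$, uniformly in $k$.

**Proof of Theorem 1.** Put $r_n=(n\log n)^{1/2}$ and fix $t\in(0,1)$. Take a dyadic level with $4^i\asymp n/\log n$, and write $f_Q$ for the cell averages. By (5), the finer levels contribute $O(\sqrt n\log\log n)=o(r_n)$.

For independent centered variables $e_Q$,

$${\rm E}\sup_{f\in\mathcal L}\sum_Qe_Qf_Q\le C\Big(\log n\sum_Q{\rm Var}\,e_Q\Big)^{1/2}.\tag{7}$$

To see this, expand $f$ in the cosine basis $(\psi_\omega)$ of the square, where $\sum(1+|\omega|)^2\hat f_\omega^2\le C$, and apply Cauchy–Schwarz. It remains to note that $\sum_\omega(1+|\omega|)^{-2}(\psi_\omega)_Q^2\le C\log n$. This follows from boundedness for $|\omega|\le2^i$ and from Parseval's identity for the other frequencies.

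The variables $z_t(Q)$ are independent, with variances $\sigma_Q^2=t(1-t)n\int_Q\rho$. Fix $\eta>0$. By the central limit theorem with convergence of second moments, we can couple them, cell by cell, with standard normals $\zeta_Q$ so that ${\rm E}(z_t(Q)-\sigma_Q\zeta_Q)^2\le\eta\sigma_Q^2+C_\eta$. Applying (7) to the differences and letting $\eta\to0$ gives
$${\rm E}\Delta_n(\lfloor nt\rfloor)=\sqrt{t(1-t)}\;a_n+o(r_n),$$
where $a_n=O(r_n)$ does not depend on $t$.

The process $z_{1/2}$ is the sum of a homogeneous process on a small square and an independent centered process. Jensen's inequality and the lower bound of Ajtai et al. (1984) therefore give $a_n\ge cr_n$.

Finally, write $\Delta_n(k)=\|S_k-(k/n)S_n\|$ with $S_k=\sum_{l\le k}(\delta_{Y_l}-\rho)$. For any law on a square and $k\ge2$, ${\rm E}\|S_k\|\le Cr_k$ (Bobkov and Ledoux, 2021). By the Efron–Stein inequality, ${\rm Var}\|S_k\|=O(k)$. Doob's inequality then bounds the mean oscillation of $\Delta_n$ on a block of $\eta n$ indices by $C\sqrt\eta\,r_n$. These oscillations and the values $\Delta_n(k)$ have variances $O(n)=o(r_n^2)$. Hence $\Delta_n(\lfloor nt\rfloor)/a_n\to\sqrt{t(1-t)}$ uniformly in probability, for each of the $m$ covariates. ∎

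**Proof of Theorem 2(i).** First take unit intensity on $\Lambda$. Let $g(\ell)$ be the mean supremum of $\langle z,f\rangle$ over 1-Lipschitz functions vanishing outside $\Lambda$. Such functions on disjoint cubes can be added, so $g(L)\ge\lfloor L/\ell\rfloor^dg(\ell)$. Thus $g(\ell)/\ell^d$ converges to its supremum, which we call $G_d(t)$. It is finite by (6), and positive for $0<t<1$.

We claim that ${\rm E}\|z\|/\ell^d$ has the same limit. Normalizing $f(0)=0$ costs $O(\ell^{1+d/2})=o(\ell^d)$, so only the upper bound needs proof. We use the blow-up argument familiar from homogenization.

Fix a small $\eta>0$. For $|\xi|\le1$, let $\Gamma(\xi)$ be the mean supremum over 1-Lipschitz $f$ with $|f(y)-\xi\cdot y|\le\eta\ell$ on $\Lambda$. Reflection gives $\Gamma(\xi)=\Gamma(-\xi)$, and averaging two maximizers gives $\Gamma(\xi)\le\Gamma(0)$. If $|f|\le\eta\ell$, truncating $f$ at $\pm{\rm dist}(\cdot,\Lambda^c)$ changes it on $\Lambda$ only in a boundary layer of width $\eta\ell$. By (6),
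$$\Gamma(\xi)\le\{G_d(t)+C\eta^{1-1/d}\}\ell^d.$$

Now let $\varphi\in\mathcal L$, and divide the unit cube into $k^d$ equal subcubes. By the theorems of Rademacher and Egorov, for some $k$ the function $\varphi$ is within $\eta/2k$ of a 1-Lipschitz affine function on all but a fraction $\eta$ of them. Apply the last bound on these subcubes and (6) on the others. The same bound follows for the supremum over all $f\in\mathcal L$ within $\eta\ell/2k$ of $\ell\varphi(\cdot/\ell)$ on $\Lambda$.

By compactness, finitely many such neighbourhoods, chosen independently of $\ell$, cover $\mathcal L$. Each supremum has variance $O(\ell^{d+2})=o(\ell^{2d})$ by the Poincaré inequality. The claim follows.

Suppose next that $\rho$ is constant on each of finitely many cubes. The triangle inequality gives an upper bound, and sums of functions vanishing outside single cubes give a lower bound. After scaling, both yield ${\rm E}\|z_t\|\sim n^{1-1/d}G_d(t)\int\rho^{1-1/d}$. Approximation in $L^1$ and (6) extend this to general $\rho$. Finally, (6) gives ${\rm E}\|z_t-z_{t'}\|\le C(n|t-t'|)^{1-1/d}$, which proves continuity and uniformity. Symmetry follows by reversing all charges. ∎

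### 5.2 Proof of Lemma 1 and three further lemmas

**Proof of Lemma 1.** (a) Any optimal $f$ satisfies $\|z-\delta_x\|\ge\|z\|-f(x)$, so $f\ge F$. By total unimodularity, a flow for $z-\delta_x/2$ is an even mixture of flows for $z$ and $z-\delta_x$. So a potential optimal for $z-\delta_x/2$ is optimal for both, and it equals $F$ at $x$. Optimal potentials are closed under limits and, since $f\wedge f'+f\vee f'=f+f'$, under minima. Hence $F$ is optimal, and $\langle z-\delta_x,F\rangle=\|z-\delta_x\|$. Also $f_z^+=-f_{-z}^-$.

(b) The first claim is the triangle inequality. If $f,f'$ are optimal for $z\le z'$, then $\langle z,f\wedge f'\rangle+\langle z',f\vee f'\rangle\ge\|z\|+\|z'\|$. So $f\wedge f'$ is optimal for $z$.

(c) Both $F$ and $F-h$ are optimal for $z-\delta_v$. The functions $F_s=(F-h)\vee(F-s)$ and $(F-h+s)\wedge F$ lie in $\mathcal L$ and have the same sum as those two, so they are optimal too. Thus $\langle z,F_s\rangle=\|z\|-h(v)\wedge s$. For $s\le h(u)$ we get
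$$\langle z-\delta_u,F_s\rangle\ge\|z\|-F(u)=\|z-\delta_u\|.$$
By minimality, $f^-_{z-\delta_u}\le F_s$. Taking $s=h(u)$ gives (4).

(d) Genericity excludes cycles. A component not containing $0$ could be shifted slightly in either direction. It would therefore have total charge zero, and lowering it would contradict (a). By (3), the flows lie on $T_z$, where the charges determine them.

Let $K=K_s(v;z)$ be nonempty and $s'=\min_Kh$. For $u\in K$, both $F$ and $F_{s'}$ are optimal for $z-\delta_u$. Their difference equals $s'$ on $K$ and is smaller at the other vertices. By (3), the flow of $z-\delta_u$ does not cross the boundary of $K$. The flows for $u,u'\in K$ differ on every edge of the tree path from $u$ to $u'$, so that path lies in $K$. ∎

From now on, $z$ and $v$ are as in Section 3.2. We ignore positions of $v$ within a fixed distance of $\partial\Lambda$, whose probability tends to zero.

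Every integer $i$ equals $k_+a-k_-b$ for some $k_\pm\ge1$. A *packet* of charge $i$ in a ball $B\subset\Lambda$ is a configuration $\gamma$ of independent uniform points of $B$, with $k_+$ charges $a$ and $k_-$ charges $-b$. By Mecke's formula, the law of $z+\gamma$ has a density with respect to that of $z$ which is a polynomial in two Poisson counts. Hence, for every event $E$,

$${\rm P}(z+\gamma\in E)\le C\,{\rm P}(z\in E)^{1/2},\tag{8}$$

where $C$ depends on $i$ and the radius of $B$, but not on $\ell$. Put

$$D_v=f^-_{z+a\delta_v}-f^-_{z-b\delta_v}=\sum_{i=1-b}^{a}J_{z+i\delta_v}(\cdot,v).\tag{9}$$

By Lemma 1, $J_z(\cdot,v)\le D_v\le D_v(v)$.

**Lemma 2.** *For $1\le R\le\ell$, let $Q$ be the dyadic cell containing $v$ whose side is in $[R,2R)$. The average of $D_v$ over $Q$ has mean at most $CR^{1-d/2}$. Moreover, $D_v(v)$ is uniformly integrable as $\ell\to\infty$.*

*Proof.* Let $\pi$ be the averaging operator at that level. By Mecke's formula,
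$${\rm E}\langle z,\pi f_z^-\rangle=(ab/q)\,\ell^d\,{\rm E}(\pi D_v)(v).$$
Summing (5) over the levels with side at least $R$ bounds the left side by $C\ell^dR^{1-d/2}$. If $D_v(v)>8\sqrt dR$, then $D_v\ge D_v(v)/2$ on $Q$, because $D_v$ is 2-Lipschitz. So this event contributes at most $CR^{1-d/2}$ to ${\rm E}D_v(v)$. ∎

**Lemma 3.** *For almost every $x\in\Lambda$ there is a point $o(x)$, either a site or the origin, with $f_z^-(o(x))-f_z^-(x)=|o(x)-x|$. It can be chosen so that ${\rm E}|o(v)-v|\le C$.*

*Proof.* Let $o(x)$ send flow to $x$ in $z-\delta_x$. The equality follows from (3) and Lemma 1(a). By Lemma 1(d), each further unit of demand at $x$ adds a unit of flow along a simple path from $0$ to $x$. So $o(x)$ still sends flow to $x$ in $z-b\delta_x$. Mecke's formula and (6) give $(1-t)\ell^d{\rm E}|o(v)-v|\le{\rm E}\|z\|\le C\ell^d$. ∎

For a finite tree $K$, a vertex $p$ and an edge $e$, let $S_e(p)$ be the component of $K-e$ containing $p$. Define
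$$H(K,p)=\sum_{e:\,|S_e(p)|<|K|/2}\frac1{|S_e(p)|}.$$
Each edge contributes at most one to the sum over $p$, so

$$\sum_{p\in K}H(K,p)\le|K|.\tag{10}$$

In a rooted tree, count each vertex among its own descendants. Call $p$ an *$(A,M)$-top* if some connected set $K\ni p$ of its descendants has $|K|\ge M$ and $H(K,p)\le A$.

**Lemma 4.** *For every integer $L\ge2$, a rooted tree with $N$ vertices has at most $N(A/\log L+4L/M)$ $(A,M)$-tops.*

*Proof.* Call a vertex big if it has at least $M$ descendants. The big vertices form a tree with at most $N/M$ leaves. So at most $2N/M$ of them have a number of big children other than one. Hence all but $2LN/M$ big vertices $p$ start a chain $p=p_0,\dots,p_L$ in which $p_{i+1}$ is the only big child of $p_i$.

For such $p$, let $s_i(p)$ count the descendants of $p$ that do not descend from $p_i$. The nearest big ancestor of each counted vertex is one of $p_0,\dots,p_{i-1}$, so $\sum_ps_i(p)\le iN$. Discard the at most $2LN/M$ vertices with $s_L(p)\ge M/2$.

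For a remaining top $p$, the set $K$ contains the chain, and $A\ge H(K,p)\ge\sum_{i\le L}1/s_i(p)$. By Cauchy–Schwarz,
$$\Big(\sum_{i\le L}\frac1i\Big)^2\le A\sum_{i\le L}\frac{s_i(p)}{i^2}.$$
Summing over these tops bounds their number by $AN/\log L$. ∎

### 5.3 Proof of Theorem 3

Replacing $i\delta_v$ by a packet in a small ball around $v$ changes $J$ by less than $\theta/2$, by Lemma 1(b). In view of (8), it suffices to treat $i=0$.

Suppose the claim fails. Then there is $\alpha>0$ such that, for every $M$, the event $|K_\theta(v;z)|\ge M$ has probability at least $2\alpha$ for arbitrarily large $\ell$. We will insert a packet from which the cluster hangs, creating a top. None of the constants chosen below depends on $M$ or $\ell$.

We use the notation $F,h,F_s$ of Lemma 1. Since $F-h$ is 1-Lipschitz,

$$h(y)-h(x)\ge F(y)-F(x)-|y-x|\quad\text{for all }x,y.\tag{11}$$

**1st step: a point on the rim of the cluster.** Each of the next three choices discards probability at most $\alpha/3$.

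By Lemma 2, for $R_1$ large there is $y\in B(v,R_1-\theta)$ with $h(y)<\theta/8$. Also $h(v)>\theta$, by (4). Translate the segment $[v,y]$ orthogonally by at most $\theta/16$. On each translate, the 2-Lipschitz function $h$ takes every value in $[\theta/4,\theta/2]$. By Fubini's theorem, every set $\Theta\subset[\theta/4,\theta/2]$ of length at least $\theta/8$ satisfies
$${\rm vol}\big(h^{-1}(\Theta)\cap B(v,R_1)\big)\ge c_0,$$
where $c_0=c_0(\theta,d)>0$.

By Lemma 3, for $R'$ large, the points $x\in B(v,R_1)$ with $|o(x)-x|>R'$ have volume less than $c_0$. Put $R_2=R_1+R'$.

For $N_0$ large, $B(v,R_2)$ contains at most $N_0$ sites. Put $\beta=\theta/(64N_0)$. Let $\Theta$ consist of the values in $[\theta/4,\theta/2]$ at distance more than $4\beta$ from $h(u)$ for all these sites $u$. Its length is at least $\theta/8$.

So, with probability at least $\alpha$, the cluster is large and some $x_0\in B(v,R_1)$ has $j_0:=h(x_0)\in\Theta$ and $|o-x_0|\le R'$, where $o=o(x_0)$. By (11), $h(o)\ge j_0>0$. Thus $o$ is a site in $B(v,R_2)$, and $h(o)>j_0+4\beta$.

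Let $x$ be the point of $[x_0,o]$ at distance $\beta$ from $x_0$, and put $j=h(x)\in[j_0,j_0+2\beta]$. Choose a multiple $s$ of $\beta/2$ in $[j_0+3\beta,\,j_0+3.5\beta]$. Since $s<\theta$, the cluster $K=K_s(v;z)$ has at least $M$ sites.

**2nd step: two properties of $x$.** The first is

$$f^-_{z-\delta_x}=F_j.\tag{12}$$

Indeed, (4) gives $J_z(y,x)\ge h(y)\wedge j$, with equality if $h(y)\ne j$. Moreover, $J_z(y,x)\le J_z(x,x)\le J_z(o,x)=j$ for all $y$. The middle inequality is (11) with $J_z(\cdot,x)$ in place of $h$. So $J_z(\cdot,x)=h\wedge j$.

The second is that, for a small $\eta'>0$ depending on $\beta$ and $R'$, every vertex $p$ of $T_z$ satisfies

$$F(p)-F(x)\ge|p-x|-\eta'\quad\Longrightarrow\quad p\in K.\tag{13}$$

By (11), such a $p$ has $h(p)\ge j_0-\eta'$, so $p\ne0$. If $p\in B(v,R_2)$, the definition of $\Theta$ gives $h(p)>j_0+4\beta>s$.

Otherwise $|p-x|>|o-x|$. Let $p'\in[x,p]$ satisfy $|p'-x|=|o-x|$. On each of $[x,p']$ and $[p',p]$, the increase of $F$ is at least the length minus $\eta'$. Since $F(x)-F(x_0)=\beta$,
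$$|p'-x|+|x-x_0|\le|p'-x_0|+\eta'.$$
Thus $x_0,x,p'$ are nearly aligned in this order, and $|p'-o|\le\beta/8$ for small $\eta'$. By (11), $h(p)\ge h(p')-\eta'\ge h(o)-\beta/4-\eta'>s$.

**3rd step: inserting a packet.** Let $\gamma$ be a packet of charge $-1$ in $B(v,R_2+1)$. Put $z'=z+\gamma$ and $F'=f_{z'}^-$. Suppose that all points of $\gamma$ fall within $r$ of $x$, so that $\eta:=\|\gamma+\delta_x\|\le Cr$. Fix $r<1$ so small that $2\eta+2r<\min(\eta',\beta/2)$. This event and that of the 1st step hold together with probability at least some $\alpha_1>0$. By (12) and Lemma 1(b), $|F'-F_j|\le2\eta$.

Put $s'=\min_Kh$. For $\sigma\in\{s,s'\}$, define
$$e_\sigma=(F'-F_\sigma-\beta/2)_+.$$
We have $F_j-F_\sigma=h\wedge\sigma-h\wedge j$. This is at most $2r$ on the packet and at least $\beta$ on $K$. So $e_\sigma$ vanishes on the packet and is positive on $K$.

The functions
$$F_\sigma+e_\sigma=F_\sigma\vee(F'-\beta/2),\qquad F'-e_\sigma=F'\wedge(F_\sigma+\beta/2)$$
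lie in $\mathcal L$. For $u\in K$, Lemma 1(a) and (c) give
$$\langle z-\delta_u,F_\sigma+e_\sigma\rangle+\langle z'-\delta_u,F'-e_\sigma\rangle=\|z-\delta_u\|+\|z'-\delta_u\|.$$
Hence each function is optimal for its own configuration.

The first optimality says that $\|z-\delta_u\|+F'(u)$ does not depend on $u\in K$. So $F-F'$ is *exactly* constant on $K$, and $K$ spans the same subtree in $T_z$ and in $T_{z'}$.

The second gives two optimal potentials of $z'-\delta_u$, whose difference is $e_{s'}-e_s$. This equals $s'-s>0$ on $K$ and vanishes at all other vertices. By (3), the flow of $z'-\delta_u$ does not cross the boundary of $K$.

The packet has total charge $-1$, so the flow of $z'$ sends at least one unit from some vertex $p$ of $T_z$ to some point $g$ of $\gamma$. Since $F$ is optimal for $z-\delta_x$, we have $\|z'\|-\langle z',F\rangle\le2\eta$. By (3), $F(p)-F(x)\ge|p-x|-2\eta-2r$. By (13), $p\in K$.

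The edge $pg$ therefore carries flow for $z'$ but not for $z'-\delta_p$. These two flows differ only on the path from $p$ to the root of $T_{z'}$, so $g$ is the parent of $p$. As $K$ is connected and $g\notin K$, *all of $K$ descends from $p$ in $T_{z'}$.*

**4th step: counting.** By (6), the flow of $z$ has on average $O(\ell^d/R)$ edges longer than $R$. By (8), we can choose $R_3$ so that $p\in B(v,R_3)$ outside an event of probability $\alpha_1/3$.

The level $s$ takes at most $2\theta/\beta$ values, and the clusters of $z$ at each level are disjoint. By (10) and Markov's inequality, we can choose $A$ with the following property. Outside an event of probability $\alpha_1/3$, every site in $B(v,R_3)$ has $H\le A$ in each of its clusters at these levels.

So, with probability at least $\alpha_1/3$, the tree $T_{z'}$ has an $(A,M)$-top in $B(v,R_3)$. By Lemma 4 with $L=\lceil\sqrt M\rceil$, the probability of this event for $T_z$ tends to zero as $M\to\infty$, uniformly in $\ell\ge1$. By (8), the same holds for $T_{z'}$. This is a contradiction. ∎

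### 5.4 Proof of Theorem 2(ii)–(iv)

Let $\nu$ be the counting measure of the sites, and put
$$\kappa=\limsup_{\ell\to\infty}\ell^{-d}\,{\rm E}\langle\nu,f_z^+-f_z^-\rangle.$$
By Section 5.1, $\ell^{-d}{\rm E}\|z\|\to qG_d(t)$.

**1st step: the corner is at least $\kappa$.** Form a set $S$ by selecting each negative site independently with probability $\varepsilon/(1-t)$. Then
$$z^\varepsilon=z+q\sum_{u\in S}\delta_u-q\varepsilon\nu$$
is $q$ times the Poisson configuration with parameter $t+\varepsilon$.

Fix $\theta>0$ and write $F=f_z^-$. For $u\in S$, put $E_u=f^-_{z+q\delta_u}-F\ge0$. Let $e_u$ be either $(E_u-\theta)_+$ or $0$. In both cases $F+e_u$ and $F+E_u-e_u$ lie in $\mathcal L$, so $\langle z,E_u-e_u\rangle\le0$. Hence

$$\langle z+q\delta_u,F+e_u\rangle\ge\|z+q\delta_u\|-q(E_u-e_u)(u).\tag{14}$$

If $F+e$ and $F+e'$ lie in $\mathcal L$, then $\langle z,e\wedge e'\rangle\le0$, and so $\langle z,e\vee e'\rangle\ge\langle z,e\rangle+\langle z,e'\rangle$. By induction, $e=\max_{u\in S}e_u$ satisfies $\langle z,e\rangle\ge\sum\langle z,e_u\rangle$. Also $e_u\le e\le\sum_{u'} e_{u'}$.

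Test $z^\varepsilon$ against $F+e$, making the better choice for each $e_u$. By (14),
$$\|z^\varepsilon\|-\|z\|\ge-q\varepsilon\langle\nu,F\rangle+\sum_{u\in S}\Big[\|z+q\delta_u\|-\|z\|-q\min\big\{E_u(u),\,\theta+\varepsilon\langle\nu,(E_u-\theta)_+\rangle\big\}\Big].$$

Let $N_v$ be the number of sites of $z$ at which $D_v>\theta$. Mecke's formula and $D_v\le D_v(v)$ give

$$\frac{{\rm E}\|z^\varepsilon\|-{\rm E}\|z\|}{\varepsilon\ell^d}\ge{\rm E}\big(\|z+a\delta_v\|-\|z-b\delta_v\|\big)-\frac q{\ell^d}{\rm E}\langle\nu,f_z^-\rangle-q\,\mathcal R,\tag{15}$$

where
$$\mathcal R=\theta+{\rm E}\big[D_v(v)\min\{1,\varepsilon(1+N_v)\}\big].$$
By (9), $N_v\le\sum_{i=1-b}^a|K_{\theta/q}(v;z+i\delta_v)|$, which is tight by Theorem 3. By Lemma 2, $D_v(v)$ is uniformly integrable. So $\limsup_\ell\mathcal R\to\theta$ as $\varepsilon\downarrow0$.

Apply (15) also to $-z$, with $a$ and $b$ exchanged. This treats the parameter $t-\varepsilon$. The first term on the right changes sign, and $-f_z^-$ becomes $f_z^+$. Add the two inequalities and let $\ell\to\infty$ along a sequence attaining $\kappa$. Then let $\varepsilon\downarrow0$ and $\theta\downarrow0$. We obtain

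$$\liminf_{\varepsilon\downarrow0}\frac{G_d(t+\varepsilon)+G_d(t-\varepsilon)-2G_d(t)}\varepsilon\ge\kappa.\tag{16}$$

**2nd step: $\kappa>0$.** Mecke's formula gives ${\rm E}\|z\|={\rm E}\langle z,F\rangle=(ab/q)\ell^d\,{\rm E}D_v(v)$. Since $G_d(t)>0$, uniform integrability gives ${\rm P}(D_v(v)\ge c)\ge c$ for some $c>0$ and all large $\ell$. Moreover,
$$D_v(v)=\sum_{i=-b}^{a-1}\big(f^+_{z+i\delta_v}-f^-_{z+i\delta_v}\big)(v).$$
So some term is at least $c/q$ with probability at least $c/q$. Replace $i\delta_v$ by a packet in a small ball $B(v,r)$. By Lemma 1(b), the gap $f^+-f^-$ is then at least $c/2q$ at the points of the packet. By (8), with probability bounded away from zero, $z$ itself has a site in $B(v,r)$ with such a gap. Thus $\kappa>0$, which proves (ii).

**3rd step: the median.** Let $a=b=1$ and $V(\ell)={\rm E}\|z\|\sim2G_d(\frac12)\ell^d$. Deleting a positive site $u$ lowers $\|z\|$ by $f_z^-(u)$. Deleting a negative one lowers it by $-f_z^+(u)$. Let $\Sigma$ be the sum of these amounts over all sites. Since $\|z\|=\frac12\langle z,f_z^++f_z^-\rangle$,
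$$\langle\nu,f_z^+-f_z^-\rangle=2(\|z\|-\Sigma).$$

At intensity $\lambda$, the mean cost is $\lambda^{-1/d}V(\ell\lambda^{1/d})$. Its derivative at $\lambda=1$ is the integrated mean effect of adding a site, which equals ${\rm E}\Sigma$ by Mecke's formula. Hence ${\rm E}\Sigma=(\ell V'-V)/d$. Since $V$ is asymptotic to a multiple of $\ell^d$, we have $\liminf\ell V'/V\le d$. Therefore $\kappa\ge4G_d(\frac12)/d$. With (16) and symmetry, this gives the lower bound in (iii).

For $k\le n/2$, inequality (2) reads ${\rm E}\Delta_n(k)\le2(1-k/n)\,{\rm E}\Delta_{2k}(k)$. In the limit,

$$G_d\Big(\frac{1-u}2\Big)\le G_d\Big(\frac12\Big)(1-u)^{1-1/d}(1+u),\qquad0\le u\le1.\tag{17}$$

Taking $u=2|\varepsilon|$ gives the matching upper bound in (iii).

**4th step: the tree.** By (ii), no rational in $(0,1)$ maximizes $G_d$. The logarithm of $(1-u)^{1-1/d}(1+u)$ is concave and vanishes at $0$. It is negative at $u=2/d$, because $\log(1-u^2)<-u^2$ and $-\log(1-u)\le2u$ there. By (17), $\mathcal T_d\subset(\frac12-\frac1d,\frac12+\frac1d)$.

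Condition on the covariates. There are $O(n^{2m+1})$ choices of a subset of the sample cut out by a box, a covariate and a cut. For a subset of size $N$, the criterion has the law of $\Delta_N(k)$. Changing one response changes it by at most the diameter of the support. By McDiarmid's inequality and a union bound, with probability tending to one, all these criteria are within $C\sqrt{N\log n}$ of their means.

For $N\ge N_n$, this deviation is $o(N^{1-1/d})$. By (i), the normalized criterion converges to $G_d\int\rho^{1-1/d}$, uniformly over all such nodes and cuts. Since $G_d$ is continuous, the maximizers approach $\mathcal T_d$. ∎
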